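\documentclass[preprint,3p,authoryear,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\var}{\operatorname{Var}}
\newcommand{\expec}{\operatorname{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{Superconcentration of a homogeneous Gaussian field\\ is decided by the square of its covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a centred Gaussian field on $N$ points, with unit variances, whose covariance matrix $\Gamma$ is invariant under a transitive group of permutations.
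The variance of its maximum is at least the variance of its average.
We show that the difference tends to zero if and only if the expected maximum of the Gaussian field with covariance matrix $\Gamma^2/N$ tends to zero.
Superconcentration of such fields is therefore characterized by an explicit entropy integral.
For stationary fields on finite abelian groups, the condition is arithmetic: the spectral measure must give vanishing mass to the trivial character and, uniformly, to dissociated sets.
Without any symmetry, a centred field with unit variances is superconcentrated if and only if the law of its maximizer, in the Euclidean embedding of the field, is asymptotically as far as possible from all Gaussian measures in Wasserstein distance.
\end{abstract}

\begin{keyword}
Dissociated set \sep Gaussian random field \sep metric entropy \sep superconcentration \sep Wasserstein distance
\end{keyword}

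\end{frontmatter}

\section{Introduction: homogeneous Gaussian fields}

The maximum $M$ of a centred Gaussian vector $g=(g_1,\ldots,g_N)$ is a classical object of probability theory.
Suppose that all variances equal one, and let $\Gamma$ be the covariance matrix.
The order of $\expec(M)$ can be read off from $\Gamma$, by the theorems of \citet{dudley} and \citet{fernique} when the field has enough symmetry, and by that of \citet{talagrand87} in general.
Much less is known about the variance.
The Gaussian Poincar\'e inequality gives $\var(M)\le1$, and a sequence of fields is called \emph{superconcentrated} if $\var(M)\to0$.

\citet{chatterjee} proved that superconcentration is equivalent to chaos, the instability of the maximizer under a small resampling of the field.
This exchanges one probabilistic property for another.
Sufficient conditions include extremality, meaning $\expec(M)\sim\sqrt{2\log N}$, and decay of correlations \citep{chatterjee,tanguy}.
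The existence of many nearly orthogonal near-maximizers is necessary but not sufficient \citep{dez}.
We are not aware of a condition on $\Gamma$ in the literature that is both necessary and sufficient, even for stationary fields on cyclic groups.

In their study of the Gaussian random assignment field, \citet{ms} observed that if the rows of $\Gamma$ have a common mean $s^2$, then $s^2$ is the variance of the average of the field and
\begin{equation}
\label{eq:ms}
	\var(M)\ge s^2 .
\end{equation}
They asked for verifiable necessary and sufficient conditions on $\Gamma$ under which this bound has the correct order.
In a related direction, \citet{lm} showed that the variance of the maximum of certain strongly correlated fields is asymptotic to that of its best linear approximation.
We determine exactly when the gap in \eqref{eq:ms} tends to zero, for the following class of fields.
It contains the assignment field, all stationary fields on finite groups, and the normalized Hamiltonians of mixed $p$-spin models on the hypercube.

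\begin{dfn}
\label{dfn:hom}
A centred Gaussian field on $[N]=\{1,\ldots,N\}$ with unit variances is \emph{homogeneous} if the permutations $\pi$ such that $\Gamma_{\pi(u)\pi(v)}=\Gamma_{uv}$ for all $u,v$ act transitively on $[N]$.
For such a field we put
\[
	s^2=\frac{1}{N^2}\sum_{u,v\in[N]}\Gamma_{uv},
	\qquad
	\tau=\expec\Bigl(\max_{u\in[N]}h_u\Bigr),
\]
where $h$ is a centred Gaussian field whose covariance matrix is $\Gamma^2/N$, with $\Gamma^2$ the matrix product.
\end{dfn}

Our first main result, Theorem~\ref{thm:hom}, states that for homogeneous fields, $\var(M)-s^2\to0$ if and only if $\tau\to0$.
A question on the variance of one maximum thus becomes a question on the expectation of another, and the Dudley--Fernique theorem answers the latter.

The passage from $\Gamma$ to $\Gamma^2$ matters, because the canonical metric of $g$, known up to constant factors, does not decide superconcentration.
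On $\{-1,1\}^n$, the covariances $\ip uv/n$ and $(\ip uv/n)^3$ induce metrics within a factor two of each other.
The first field has $\var(M)=1-2/\pi$, whereas the second is superconcentrated, as we will see below.

Our second main result, Theorem~\ref{thm:abelian}, concerns stationary fields on finite abelian groups.
It identifies the only two obstructions to superconcentration: spectral mass at the trivial character, and spectral mass on a dissociated set, as in a lacunary Fourier series.
Our third main result, Theorem~\ref{thm:general}, needs no symmetry.
It says that superconcentration depends only on the law of the maximizer, through its Wasserstein distance to the Gaussian measures.

The proofs compare both $\var(M)$ and $\tau$ with the expected Hessian of the maximum.
One comparison, Proposition~\ref{prop:upper}, is an analogue for convex functions of the theorems of \citet{talagrand94} and \citet{bks}.
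The view of second-order Hermite coefficients as influences is due to \citet{dns}, and bounds of this type for unconditional norms appear in \citet{tikhomirov} and \citet{pv}.
Its proof applies a low-degree inequality along a noise process, in the spirit of \citet{eg}, and exploits the symmetry of a third-order tensor, as \citet{chen} and \citet{guan} do in stochastic localization.
The other comparison, Proposition~\ref{prop:lower}, makes the condition on $\Gamma$ necessary.
There we couple the maximizer with competing Gaussian vectors, one for each scale of information, and use the drift of \citet{follmer} to show that the normalized costs of these couplings are square summable.
The arithmetic step follows the theory of Sidon sets of \citet{rider}, \citet{pisier} and \citet{bourgain}.

Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them.
Section~\ref{sec:disc} explains why constant row sums cannot replace homogeneity, and which part of the question of Mordant and Segers remains open.

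\section{Main results}
\label{sec:main}

The letters $C,C_1,\ldots$ denote positive universal constants, and $C$ may change from line to line.
Limits refer to an arbitrary sequence of fields, whose index we suppress.
At $x=0$, the expressions $e^{-C/x^2}$ and $C/\log(e/x)$ are read as zero.

\begin{thm}
\label{thm:hom}
Every homogeneous Gaussian field satisfies $0\le\tau\le1$ and
\[
	e^{-C/\tau^2}\le\var(M)-s^2\le\frac{C}{\log(e/\tau)} .
\]
In particular, $\var(M)-s^2\to0$ if and only if $\tau\to0$.
\end{thm}

The upper bound has the correct order for independent variables, where $\tau\sim\sqrt{2\log(N)/N}$ and $\var(M)$ is of order $1/\log N$.
It also shows that \eqref{eq:ms} gives the correct order whenever $s^2\log(e/\tau)$ is bounded away from zero.

To express the criterion without any Gaussian expectation, count the rows of $\Gamma$ that are close to a given row.
By homogeneity, the number
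\[
	V(\eps)=\Bigl|\Bigl\{v\in[N]:\frac1N\sum_{w\in[N]}(\Gamma_{uw}-\Gamma_{vw})^2\le\eps^2\Bigr\}\Bigr|
\]
does not depend on $u$.

\begin{cor}
\label{cor:entropy}
A sequence of homogeneous Gaussian fields is superconcentrated if and only if
\[
	s^2\to0\qquad\text{and}\qquad\int_0^2\sqrt{\log\frac{N}{V(\eps)}}\,d\eps\to0 .
\]
\end{cor}

For instance, consider the fields on the symmetric group $\Sn$ that share with the assignment field its invariance under relabelling of tasks and of workers.

\begin{cor}
\label{cor:sn}
Let $g$ be a centred Gaussian field on $\Sn$ with unit variances and $\Gamma_{uv}=r_n(u^{-1}v)$, where $r_n$ depends only on the cycle type.
As $n\to\infty$, the field is superconcentrated if and only if
\[
	\frac1{n!}\sum_{u\in\Sn}r_n(u)\to0
	\qquad\text{and}\qquad
	\frac1{n!}\sum_{u\in\Sn}\sgn(u)\,r_n(u)\to0 .
\]
If the second average is zero and $n\ge5$, as for the assignment field, then $\var(M)\le s^2+C/\log n$.
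\end{cor}

Next, let $G$ be a finite abelian group with character group $\widehat G$.
A centred stationary Gaussian field on $G$ with unit variances has covariance
\[
	\Gamma_{uv}=\sum_{\chi\in\widehat G}\mu(\chi)\,\chi(u-v),
\]
where the \emph{spectral measure} $\mu$ is a probability measure with $\mu(\bar\chi)=\mu(\chi)$.
The mass of the trivial character is $s^2$.
A set $\Lambda\subset\widehat G$ is \emph{dissociated} if $\prod_{\chi\in\Lambda}\chi^{\eps_\chi}=1$ with $\eps_\chi\in\{-1,0,1\}$ forces all $\eps_\chi$ to vanish.

\begin{thm}
\label{thm:abelian}
For a centred stationary Gaussian field with unit variances on a finite abelian group, let $q$ be the largest value of $\mu(\Lambda)$ over dissociated sets $\Lambda$.
Then $q/2\le\tau\le Cq^{1/7}$ and
\[
	e^{-C/q^2}\le\var(M)-s^2\le\frac{C}{\log(e/q)} .
\]
A sequence of such fields is superconcentrated if and only if $s^2\to0$ and $q\to0$.
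\end{thm}

A dissociated set has at most $\log_2|G|$ elements, since the products over its subsets are distinct.
For the covariance $(\ip uv/n)^3$ on $\{-1,1\}^n$, we have $s^2=0$ and every character has mass at most $3/n^2$.
Hence $q\le3/n$, which confirms the claim made in the introduction.

Finally, let $g$ be any centred Gaussian field on $[N]$ with unit variances.
Write
\begin{equation}
\label{eq:embed}
	g_u=\ip{X}{t_u},\qquad u\in[N],
\end{equation}
where $X$ is standard Gaussian in $\R^d$ and the unit vectors $t_u$ span $\R^d$.
Almost surely, a single vector $\xi$ in the set $\{t_1,\ldots,t_N\}$ attains the maximum.
Let $\nu$ be its law, and put
\begin{equation}
\label{eq:kappa}
	\alpha=|\expec\xi|^2,
	\qquad
	\kappa=\sup\expec\ip Z\xi .
\end{equation}
The supremum is over all couplings of $\xi\sim\nu$ with a centred Gaussian vector $Z$, of arbitrary covariance, such that $\expec|Z|^2\le1$.
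Let $W_2$ denote the quadratic Wasserstein distance.

\begin{thm}
\label{thm:general}
Every centred Gaussian field on $[N]$ with unit variances satisfies
\[
	e^{-C/\kappa^2}\le\var(M)-\alpha\le\frac{C}{\log(e/\kappa)},
	\qquad
	\alpha+\kappa^2=1-\inf_\gamma W_2(\nu,\gamma)^2,
\]
where $\gamma$ ranges over all Gaussian measures on $\R^d$, degenerate ones included.
In particular, $\var(M)\to0$ if and only if $\inf_\gamma W_2(\nu,\gamma)\to1$.
\end{thm}

Thus a field is superconcentrated exactly when no Gaussian measure approximates $\nu$ appreciably better than the point mass at the origin does.
One consequence is that superconcentration of homogeneous fields passes both to independent sums and to their summands.

\begin{cor}
\label{cor:sum}
Let $g$ and $g'$ be independent homogeneous fields on $[N]$, invariant under a common transitive group, with maxima $M$ and $M'$.
Let $M''$ be the maximum of $\sqrt\lambda\,g+\sqrt{1-\lambda}\,g'$, where $\lambda\in[0,1]$ may vary along the sequence.
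Then $\var(M'')\to0$ if and only if $\lambda\var(M)+(1-\lambda)\var(M')\to0$.
\end{cor}

\section{Proofs}
\label{sec:proofs}

Throughout, $X$ is standard Gaussian in $\R^d$.
For matrices and tensors, $\|\cdot\|$ and $\ip\cdot\cdot$ are the Euclidean norm and inner product of the arrays of entries, and $\preceq$ is the order of positive semidefinite matrices.

We begin with a Cauchy--Schwarz inequality for the derivatives of a convex function.
What matters is that the constant $0.9$ is smaller than one.

\begin{lem}
\label{lem:tensor}
Let $\phi:\R^d\to\R$ be smooth and convex, with bounded derivatives of orders two, three and four.
Put $H=\nabla^2\phi(X)$, $A=\expec H$, $T=\expec\nabla^3\phi(X)$ and $Q=\expec\nabla^4\phi(X)$.
For every $K\ge1$,
\[
	\|T\|^2\le0.9\,\|A\|\,\|Q\|+C\left(K\|A\|^2+e^{-K}\expec\|H\|^2\right).
\]
\end{lem}

\begin{proof}
The tensors $T$ and $Q$ are symmetric, $H\succeq0$, and integration by parts gives
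\begin{equation}
\label{eq:ibp}
	\expec(H_{ij}X_k)=T_{ijk},
	\qquad
	\expec(H_{ij}X_kX_l)=Q_{ijkl}+A_{ij}\delta_{kl}.
\end{equation}
Assume $T\ne0$, and choose orthonormal coordinates in which
\begin{equation}
\label{eq:svd}
	\sum_{j,k}T_{ijk}T_{i'jk}=\sigma_i^2\delta_{ii'},\qquad\sigma_i\ge0 .
\end{equation}
Then $\sum_i\sigma_i^2=\|T\|^2$.
If $\sigma_i=0$, all entries of $T$ involving $i$ vanish.
We discard such indices from all arrays, which leaves $\|T\|$ unchanged and does not increase the other norms.

Call $\ell(i)=\lfloor\log_2\sigma_i\rfloor$ the level of $i$, and define
\[
	S_{ijk}=\begin{cases}T_{ijk}&\text{if }\ell(k)+15\le\min\{\ell(i),\ell(j)\},\\0&\text{otherwise.}\end{cases}
\]
In any triple of indices, either one level is at least $15$ below the other two, or two levels differ by less than $15$.
By symmetry of $T$,
\begin{equation}
\label{eq:split}
	\|T\|^2\le3\|S\|^2+3\Delta,
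	\qquad\text{where}\qquad
	\Delta=\sum_{|\ell(i)-\ell(j)|<15}\ \sum_kT_{ijk}^2 .
\end{equation}

\emph{Case 1: $3\|S\|^2<0.99\|T\|^2$.}
Then $\|T\|^2\le300\Delta$.
For $m\in\mathbb Z$, let $I_m=\{i:m\le\ell(i)<m+15\}$ and $\rho_m=2^{m+15}$.
Let $H_m$ and $A_m$ be the restrictions of $H$ and $A$ to $I_m\times I_m$, and consider the symmetric Gaussian matrix $G_m=(\sum_kT_{ijk}X_k)_{i,j\in I_m}$.
By \eqref{eq:svd}, $\expec G_m^2\preceq\rho_m^2I$.

We use the inequality $\expec\tr\exp(\sum_kX_kB_k)\le\tr\exp(\frac12\sum_kB_k^2)$, valid for deterministic symmetric matrices $B_k$ \citep[Lemmas~3.4 and~4.3]{tropp}.
For $z=\sqrt{2K}$ and real $x$, we have $(x-z)_+^2\le e^{z(x-z)}$.
Applying this to the eigenvalues of $G_m/\rho_m$ gives
\[
	\expec\|(G_m-z\rho_mI)_+\|^2\le\rho_m^2|I_m|\,e^{-K}.
\]
Since $H_m\succeq0$ and $G_m\preceq z\rho_mI+(G_m-z\rho_mI)_+$, we obtain from \eqref{eq:ibp}
\[
	\sum_{i,j\in I_m}\sum_kT_{ijk}^2
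	=\expec\ip{H_m}{G_m}
	\le\rho_m|I_m|^{1/2}\left(z\|A_m\|+e^{-K/2}\bigl(\expec\|H_m\|^2\bigr)^{1/2}\right).
\]
Every pair $(i,j)$ counted in $\Delta$ lies in some $I_m$, and every index lies in exactly $15$ of these sets.
In particular, $\sum_m\rho_m^2|I_m|\le15\cdot4^{15}\|T\|^2$.
Summing over $m$ and applying the Cauchy--Schwarz inequality yields
\[
	\Delta\le15\cdot2^{15}\,\|T\|\left(\sqrt{2K}\|A\|+e^{-K/2}\bigl(\expec\|H\|^2\bigr)^{1/2}\right).
\]
This proves the lemma in Case~1.

\emph{Case 2: $3\|S\|^2\ge0.99\|T\|^2$.}
View $S$ as a matrix with rows $i$ and columns $(j,k)$.
With $\Sigma=\operatorname{diag}(\sigma_i)$, put
\[
	D=\bigl(SS^\top+10^{-4}\Sigma^2\bigr)^{1/2},
	\qquad U=D^{-1}S,
	\qquad\Omega=U^\top S=S^\top D^{-1}S .
\]
Thus $\Omega_{jklm}=\sum_iU_{ijk}S_{ilm}$.
We have $\|D\|^2=\|S\|^2+10^{-4}\|T\|^2$ and $UU^\top\preceq I$, so that
\[
	\|D\|\le1.001\|S\|,\qquad\|\Omega\|\le\|S\|.
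\]

We first show that $U$ is small as an operator on its third index.
Fix a vector $y$ and group the pairs $(i,j)$ according to $m=\min\{\ell(i),\ell(j)\}$.
By \eqref{eq:svd},
\[
	\sum_{i,j}\sigma_i^{-2}\Bigl(\sum_kS_{ijk}y_k\Bigr)^2
	\le\sum_m4^{-m}\sum_{k:\,\ell(k)\le m-15}\sigma_k^2y_k^2
	\le\frac{16}3\,4^{-15}|y|^2 .
\]
The operator norm of $D^{-1}\Sigma$ is at most $100$.
Hence
\begin{equation}
\label{eq:small}
	\sum_{i,j}\Bigl(\sum_kU_{ijk}y_k\Bigr)^2\le10^{-4}|y|^2 .
\end{equation}

Let $P$ be the random matrix with entries $P_{ik}=\sum_jS_{ijk}X_j$.
By \eqref{eq:ibp}, $\expec\tr(PH)=\ip ST=\|S\|^2$.
As $H\succeq0$, the Cauchy--Schwarz inequality and \eqref{eq:ibp} give
\begin{equation}
\label{eq:cs}
	\|S\|^4\le\expec\tr(DH)\cdot\expec\tr(P^\top D^{-1}PH)
	=\ip AD\bigl(\ip Q\Omega+\ip AE\bigr),
\end{equation}
where $E_{km}=\sum_{i,j}U_{ijk}S_{ijm}$.
By \eqref{eq:small}, $\|E\|\le0.01\|S\|$.
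Moreover, $\ip Q\Omega=\ip Q{\bar\Omega}$, where $\bar\Omega$ is the symmetrization of $\Omega$ in its four indices.

It remains to estimate $\|\bar\Omega\|^2=\ip\Omega{\bar\Omega}$.
Represent $\Omega$ by the arrows $1\to2$ and $3\to4$ on its four positions.
An entry can be non-zero only if the level strictly decreases along both arrows.
Since $\Omega_{jklm}=\Omega_{lmjk}$, the tensor $\bar\Omega$ is the average of twelve permuted copies $\Omega'$ of $\Omega$, one for each way of drawing two disjoint arrows.
One copy is $\Omega$ itself.
If the arrows of $\Omega$ and $\Omega'$ together contain a directed cycle, then $\ip\Omega{\Omega'}=0$.
This covers the three other copies that pair the positions as $\Omega$ does.

For each of the eight remaining copies, the four arrows form a quadrilateral.
Unless it is a directed cycle, some position is the tail of two arrows.
Call its index $j$, let $k$ and $l$ be the indices at the heads of its arrows in $\Omega$ and $\Omega'$ respectively, and let $m$ be the fourth index.
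Writing $\{lm\}$ and $\{km\}$ for these pairs in the order given by the other two arrows, we have
\[
	\ip\Omega{\Omega'}
	=\sum_{i,i',j,m}\Bigl(\sum_kU_{ijk}S_{i'\{km\}}\Bigr)\Bigl(\sum_lU_{i'jl}S_{i\{lm\}}\Bigr).
\]
By \eqref{eq:small}, each factor is an array of norm at most $0.01\|S\|$.
Altogether,
\[
	\|\bar\Omega\|^2\le\frac{1+8\cdot10^{-4}}{12}\|S\|^2\le(0.29)^2\|S\|^2 .
\]
Now \eqref{eq:cs} yields $\|S\|^2\le1.001\|A\|(0.29\|Q\|+0.01\|A\|)$.
Multiplying by $3/0.99$, we find $\|T\|^2\le0.9\|A\|\|Q\|+\|A\|^2$.
\end{proof}

In the next two propositions, $f:\R^d\to\R$ is convex and $1$-Lipschitz, and $\xi=\nabla f(X)$.
We define $\alpha$ and $\kappa$ from the law of $\xi$ by \eqref{eq:kappa}, and put
\[
	A=\expec(\xi X^\top),\qquad\beta=\|A\|^2 .
\]
For $0\le r<1$, the function $f_r(x)=\expec f(x+\sqrt{1-r}\,X)$ is smooth and convex, and its derivatives of positive order are bounded.
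The tensors $F_k=\nabla^kf_0(0)$ are the Hermite coefficients of $f$.
In particular, $F_1=\expec\xi$ and $F_2=A$, so $A$ is symmetric and positive semidefinite.
Parseval's identity gives
\begin{equation}
\label{eq:hermite}
	\var f(X)-\alpha=\sum_{k\ge2}\frac{\|F_k\|^2}{k!}\ge\frac\beta2,
	\qquad
	\sum_{k\ge1}\frac{\|F_k\|^2}{(k-1)!}=\expec|\xi|^2\le1 .
\end{equation}

\begin{prop}
\label{prop:upper}
We have $\var f(X)-\alpha\le C/\log(e/\beta)$.
\end{prop}

\begin{proof}
Let $\psi(r)=\sum_{k\ge0}r^k\|F_{k+2}\|^2/k!$ for $0\le r<1$.
By Parseval's identity,
\[
	\psi^{(j)}(r)=\expec\|\nabla^{j+2}f_r(\sqrt r\,X)\|^2,\qquad j=0,1,2.
\]
If $\beta=0$, the positive semidefinite matrix $\nabla^2f_r(\sqrt rX)$ has mean zero, so $\psi=0$ and there is nothing to prove.
Assume $\beta>0$.
The function $\psi$ is non-decreasing, $\psi(0)=\beta$, and $\int_0^1\psi\le1$ by \eqref{eq:hermite}.
Thus $\psi(3/4)\le4$.

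For $r\le1/4$, apply Lemma~\ref{lem:tensor} to $\phi(y)=f_{r+1/2}(x+y/\sqrt2)$, for which $\expec\nabla^j\phi(X)=2^{-j/2}\nabla^jf_r(x)$.
Average over $x\sim\mathcal N(0,rI)$ and use the Cauchy--Schwarz inequality to get
\[
	\psi'(r)\le0.9\sqrt{\psi(r)\psi''(r)}+C\left(K\psi(r)+e^{-K}\psi(r+1/2)\right).
\]
Take $K=\log(4/\beta)$, so that $e^{-K}\psi(r+1/2)\le\beta\le\psi(r)$.
The function $w=\psi'/\psi$ then satisfies
\[
	w\le0.9\sqrt{w'+w^2}+C_1K\qquad\text{on }[0,1/4],
\]
where we may assume $C_1\ge5$.
Wherever $w\ge20C_1K$, this implies $w'\ge w^2/10$.
If $w(r_0)\ge20C_1K$ for some $r_0\le1/8$, then $w$ stays above this threshold on $[r_0,1/4]$, and $(1/w)'\le-1/10$ there.
This is impossible, because $1/w(r_0)\le1/100$ and $1/w$ is positive.

Hence $w\le20C_1K$ on $[0,1/8]$.
At $r_1=1/(40C_1)$ we obtain $\psi(r_1)\le\beta e^{K/2}=2\sqrt\beta$.
Splitting the first sum in \eqref{eq:hermite} after $k=n+2$ gives, for every integer $n\ge0$,
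\[
	\var f(X)-\alpha\le2r_1^{-n}\sqrt\beta+\frac1{n+3}.
\]
Choose the largest $n$ for which $r_1^{-n}\le\beta^{-1/4}$.
\end{proof}

For the converse we need the following result of \citet{follmer}; see also \citet{lehec}.

\begin{thm}[F\"ollmer]
\label{thm:follmer}
Let $B_1$ be a random vector whose law has finite relative entropy $\mathcal H$ with respect to $\mathcal N(0,I)$.
For $r\in[0,1]$, let $B_r$ be the sum of $rB_1$ and an independent standard Brownian bridge, and for $r<1$ put
\[
	v_r=\expec\Bigl(\frac{B_1-B_r}{1-r}\Bigm|B_{r'},\,r'\le r\Bigr).
\]
Then $B_r-\int_0^rv_{r'}\,dr'$ is a standard Brownian motion on $[0,1]$, and $\expec\int_0^1|v_r|^2\,dr=2\mathcal H$.
\end{thm}

\begin{prop}
\label{prop:lower}
For every integer $J\ge1$,
\begin{equation}
\label{eq:lower}
	\sqrt\beta\le\kappa\le\frac5{\sqrt J}+2^{J+1}\sqrt\beta .
\end{equation}
Consequently, $\var f(X)-\alpha\ge e^{-C/\kappa^2}$.
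\end{prop}

\begin{proof}
For $\beta>0$, the choice $Z=AX/\|A\|$ proves the first inequality.
For the second, take any coupling $(Z,\xi)$ allowed in \eqref{eq:kappa}.
After enlarging the probability space, we may assume that $\xi=\nabla f(X)$.
In suitable orthonormal coordinates, $Z_i=z_iY_i$, where $Y$ is standard Gaussian and $\sum_iz_i^2\le1$.
Put $k_i=\expec(Y_i\xi_i)$.
Then $\expec\ip Z\xi\le|k|\le1$, and it suffices to bound $|k|$.
Changing signs of the $Y_i$ and reordering coordinates, we assume $k_1\ge\cdots\ge k_d\ge0$.

By convexity, every standard Gaussian vector $\widetilde X$ on our probability space satisfies
\begin{equation}
\label{eq:opt}
	\expec\ip{\widetilde X-X}\xi\le\expec f(\widetilde X)-\expec f(X)=0 .
\end{equation}
We will construct one such vector for each integer $n$ with $-J<n\le\log_4d$.

\emph{Step 1: weak observations of $Y$.}
Define
\[
	I_n=\{i\in[d]:4^n\le i<4^{n+J}\},
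	\qquad K_n=\Bigl(\sum_{i\in I_n}k_i^2\Bigr)^{1/2},
	\qquad L_n=2^n\max_{i\in I_n}k_i .
\]
Each index belongs to exactly $J$ of the sets $I_n$.
For $n\le0$ we have $L_n^2=4^nk_1^2$, and for $n\ge1$ we have $L_n^2\le\frac43\sum_{4^{n-1}<i\le4^n}k_i^2$.
Therefore
\begin{equation}
\label{eq:KL}
	\sum_nK_n^2=J|k|^2,\qquad\sum_nL_n^2\le\frac43 .
\end{equation}
For $i\in I_n$, let $a_{ni}=2^nk_i/\max\{K_n,L_n\}$, with $0/0=0$.
Then $0\le a_{ni}\le1$, $\sum_ia_{ni}^2\le4^n$, and
\begin{equation}
\label{eq:gain}
	\sum_{i\in I_n}\frac{a_{ni}k_i}{\sqrt{1+a_{ni}^2}}\ge\frac{2^n}{\sqrt2}(K_n-L_n).
\end{equation}
Let $O_{ni}=a_{ni}Y_i+\eta_{ni}$, where the $\eta_{ni}$ are standard Gaussian variables, independent of each other and of $(X,Y)$.
Collect the observations up to scale $n$ in the vector $\mathcal O_n=(O_{mi}:m\le n,\ i\in I_m)$, and let $\mathcal O_{-J}$ be empty.
The mutual information between $X$ and $\mathcal O_n$ is at most the mean relative entropy of the law of $\mathcal O_n$ given $(X,Y)$ with respect to the standard Gaussian law.
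It is thus at most
\begin{equation}
\label{eq:info}
	\frac12\sum_{m\le n}\sum_{i\in I_m}a_{mi}^2\le\frac23\,4^n .
\end{equation}

\emph{Step 2: making $X$ independent of the observations.}
Let $B_r$ be the sum of $rX$ and a Brownian bridge independent of everything else.
Let $\mathcal F^n_r$ be the $\sigma$-field generated by $\mathcal O_n$ and $(B_{r'})_{r'\le r}$, and put
\[
	v^n_r=\expec\Bigl(\frac{X-B_r}{1-r}\Bigm|\mathcal F^n_r\Bigr),
	\qquad
	\xi^n_r=\expec(\xi\mid\mathcal F^n_r),
	\qquad
	X^n=X-\int_0^1v^n_r\,dr .
\]
Apply Theorem~\ref{thm:follmer} conditionally on $\mathcal O_n$.
It shows that $X^n$ is standard Gaussian and independent of $\mathcal O_n$.
Together with \eqref{eq:info}, it also gives $\expec\int_0^1|v^n_r|^2\,dr\le\frac43\,4^n$.

For fixed $r$, both $v^n_r$ and $\xi^n_r$ are martingales in $n$, and $v^{-J}_r=0$.
By orthogonality of martingale increments, the numbers
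\[
	b_m=\Bigl(\int_0^1\expec|\xi^m_r-\xi^{m-1}_r|^2\,dr\Bigr)^{1/2}
\]
satisfy $\sum_mb_m^2\le\expec|\xi|^2\le1$.
For the same reason, every deterministic orthogonal projection $\Pi$ satisfies
\begin{equation}
\label{eq:cost}
	\expec\ip{X-X^n}{\Pi\xi}
	=\sum_{m\le n}\int_0^1\expec\ip{v^m_r-v^{m-1}_r}{\Pi(\xi^m_r-\xi^{m-1}_r)}\,dr
	\le\sqrt{\frac43}\sum_{m\le n}2^mb_m .
\end{equation}

\emph{Step 3: the competing vectors.}
Fix $n$ and define
\[
	\widetilde X_i=\begin{cases}O_{ni}/\sqrt{1+a_{ni}^2}&\text{if }i\in I_n,\\X^n_i&\text{if }i\notin I_n.\end{cases}
\]
This vector is standard Gaussian, because $X^n$ is independent of $\mathcal O_n$.
Insert it in \eqref{eq:opt}.
Use \eqref{eq:gain} for the coordinates in $I_n$, and \eqref{eq:cost} with $\Pi$ the projection on the other coordinates.
The result is
\[
	\frac{2^n}{\sqrt2}(K_n-L_n)\le\sum_{i\in I_n}A_{ii}+\sqrt{\frac43}\sum_{m\le n}2^mb_m .
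\]
Since $|I_n|\le4^{n+J}$, it follows that
\[
	K_n\le L_n+2^{J+1/2}\Bigl(\sum_{i\in I_n}A_{ii}^2\Bigr)^{1/2}+\sqrt{\frac83}\sum_{m\le n}2^{m-n}b_m .
\]
Take the $\ell^2$ norm in $n$.
By \eqref{eq:KL} and Young's convolution inequality,
\[
	\sqrt J\,|k|\le\sqrt{4/3}+2^{J+1/2}\sqrt{J\beta}+2\sqrt{8/3}\le5+2^{J+1}\sqrt{J\beta}.
\]
This proves \eqref{eq:lower}.

If $\kappa>0$, the choice $J=\lceil100/\kappa^2\rceil$ gives $\sqrt\beta\ge2^{-J-2}\kappa$.
As $\kappa\le1$, the last assertion follows from \eqref{eq:hermite}.
\end{proof}

From now on, $f(x)=\max_u\ip x{t_u}$ with $t_u$ as in \eqref{eq:embed}.
Then $f(X)=M$, and $\xi=\nabla f(X)$ is the maximizing vector.

\begin{proof}[Proof of Theorem~\ref{thm:hom}]
Every permutation that preserves $\Gamma$ is induced by an orthogonal map of $\R^d$.
These maps act transitively on the set $\{t_u\}$, and every vector in this set corresponds to the same number of indices.
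By invariance, $\xi$ is uniformly distributed on the set.
Hence $\alpha=s^2$ and
\[
	\expec(\xi\xi^\top)=R,\qquad\text{where}\qquad R=\frac1N\sum_{w\in[N]}t_wt_w^\top .
\]
The matrix $R$ is positive definite, has trace one, and commutes with the orthogonal maps above.
Let $Z=R^{1/2}X$.
The field $h_u=\ip Z{t_u}$ has covariance $\ip{t_u}{Rt_v}=(\Gamma^2)_{uv}/N$.
Its maximizing vector is almost surely unique and, again by invariance, uniformly distributed.
This vector and $Z$ form a coupling allowed in \eqref{eq:kappa}, so $0\le\tau\le\kappa\le1$.
The lower bound now follows from Proposition~\ref{prop:lower}.

By Bessel's inequality, $|Ay|^2=|\expec(\ip\xi yX)|^2\le\ip y{Ry}$ for all $y$.
Thus $A^2\preceq R$, and $A\preceq R^{1/2}$ because the square root is operator monotone.
Since $A\succeq0$,
\[
	\beta=\tr(A^2)\le\tr(AR^{1/2})=\expec\ip Z\xi\le\expec\Bigl(\max_uh_u\Bigr)=\tau .
\]
The upper bound follows from Proposition~\ref{prop:upper}.
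\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
Let $\mathcal C(\eps)$ be the least number of closed balls of radius $\eps$ that cover $[N]$ in the canonical pseudometric of $h$.
This pseudometric is invariant under a transitive group.
By the Dudley--Fernique theorem, which in this form is also a special case of the majorizing measure theorem \citep{dudley,fernique,talagrand87}, $\tau$ equals $\int_0^\infty\sqrt{\log\mathcal C(\eps)}\,d\eps$ up to universal factors.
Since $\expec(h_u-h_v)^2=N^{-1}\sum_w(\Gamma_{uw}-\Gamma_{vw})^2\le4$, the diameter is at most two and every ball of radius $\eps$ has $V(\eps)$ points.
A packing argument gives $N/V(\eps)\le\mathcal C(\eps)\le N/V(\eps/2)$.
Now apply Theorem~\ref{thm:hom}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sn}]
Write $r_n=\sum_\chi\mu_\chi\chi/d_\chi$, where $\chi$ runs over the irreducible characters of $\Sn$, $d_\chi$ is the degree of $\chi$, and $\mu$ is a probability vector.
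The two averages in the statement are $\mu_1=s^2$ and $\mu_{\sgn}$.
By the orthogonality relations, $h$ has covariance $\sum_\chi\mu_\chi^2\,\chi(u^{-1}v)/d_\chi^3$.
For $n\ge5$, all characters other than $1$ and $\sgn$ have degree at least $n-1$.
So $h$ is the sum of three independent centred fields: one that is constant in $u$, one equal to $\mu_{\sgn}\sgn(u)$ times a standard Gaussian variable, and one with variances at most $(n-1)^{-2}$.
It follows that
\[
	0\le\tau-\sqrt{2/\pi}\,\mu_{\sgn}\le\frac{\sqrt{2\log(n!)}}{n-1}.
\]
Both claims now follow from Theorem~\ref{thm:hom}.
\end{proof}

Theorem~\ref{thm:abelian} requires the extraction of a heavy dissociated set.
The next lemma is a quantitative form of the weighted version, due to \citet{bourgain}, of the theorem of \citet{pisier}.
We include a proof along Bourgain's lines in order to track the constant.

\begin{lem}
\label{lem:extract}
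Let $\mu$ and $q$ be as in Theorem~\ref{thm:abelian}, let $K\ge1$, and let $\Theta\subset\widehat G\setminus\{1\}$.
Suppose that
\begin{equation}
\label{eq:rudin}
	\frac1{|G|}\sum_{u\in G}\exp\Bigl(z\sum_{\chi\in B}\re\chi(u)\Bigr)\le e^{Kz^2|B|}
	\qquad\text{for all }B\subset\Theta\text{ and }z>0 .
\end{equation}
Then $\mu(\Theta)\le CK^3q$.
\end{lem}

\begin{proof}
Let $p=1/(300K)$ and $b=\lceil C_2K^2\rceil$, with $C_2$ a large constant.
List $\Theta$ in order of non-increasing mass.
Cut the list into consecutive blocks $B_1,\ldots,B_L$ with $|B_j|=b^j$, and a remainder $B_{L+1}$ with fewer than $b^{L+1}$ elements.
For an integer vector $x$ indexed by $B_1\cup\cdots\cup B_L$, write $[x]=\prod_\chi\chi^{x_\chi}$ and $|x|_k=\sum_{\chi\in B_k}|x_\chi|$.

For $1\le j\le L$, let $E_j$ be the set of characters $[x]$ with $|x|_j=0$ and $|x|_k\le b^{2j-k}$ for all $k\ne j$.
For positive integers $a$ and $a'$, with minimum $a_-$ and maximum $a_+$, the number of points of $\mathbb Z^a$ with $\ell^1$ norm at most $a'$ is at most
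$2^{a_-}\binom{a+a'}{a}\le(4ea_+/a_-)^{a_-}$.
Blocks with $k>2j$ contribute only the zero vector.
Hence, if $C_2$ is large enough,
\[
	\log|E_j|\le2\sum_{l\ge1}b^{j-l}\log(4eb^{2l})\le Cb^{j-1/2}\le\frac{pb^j}{20}.
\]

Call $\eps\in\{-1,0,1\}^{B_j}$ \emph{bad} if $[\eps]\in E_j$ and $|\eps|_j\ge pb^j/4$.
Form a random set $B_j'$ by keeping each element of $B_j$ independently with probability $p$.
For a fixed character $\chi_0$, the sum of $(ep)^{|\eps|_j}$ over all $\eps$ with $[\eps]=\chi_0$ is a Fourier coefficient of the non-negative function $\prod_{\chi\in B_j}(1+2ep\re\chi)$.
By \eqref{eq:rudin}, this sum is at most $\exp(4e^2p^2Kb^j)\le\exp(pb^j/10)$.
The expected number of bad vectors supported in $B_j'$ is therefore at most
\[
	|E_j|\,e^{-pb^j/4}e^{pb^j/10}\le e^{-pb^j/10}.
\]
By Chebyshev's inequality, the event $|B_j'|<pb^j/2$ has probability at most $4/(pb^j)$.
We may assume $pb\ge100$.
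For each $j$ we can thus fix a set $B_j'$ with at least $pb^j/2$ elements that supports no bad vector.

Call a non-zero vector $\eps$ with entries in $\{-1,0,1\}$ a \emph{relation} if it is supported in $\bigcup_kB_k'$ and $[\eps]=1$.
Say that it has \emph{type $j$} if $k=j$ maximizes $b^k|\eps|_k$.
For each $j$, choose a maximal family of relations of type $j$ whose supports within $B_j$ are pairwise disjoint, and let $x$ be their sum.
The restriction of $x$ to $B_j$ has entries in $\{-1,0,1\}$, and for $k\ne j$,
\[
	|x|_k\le b^{j-k}|x|_j\le b^{2j-k}.
\]
As $[x]=1$, this restriction represents a character in $E_j$.
It is not bad, so its support has fewer than $pb^j/4$ elements.
Remove this support from $B_j'$ to obtain a set $\Lambda_j$ with $|\Lambda_j|\ge pb^j/4$.

Every relation has a type, so by maximality none is supported in $\Lambda=\bigcup_j\Lambda_j$.
Thus $\Lambda$ is dissociated.
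By the ordering, $\mu(B_{j+1})\le(4b/p)\mu(\Lambda_j)$.
Also $\mu(B_1)\le bq$, since a single non-trivial character forms a dissociated set.
We conclude that $\mu(\Theta)\le(b+4b/p)q\le CK^3q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abelian}]
The field $h$ has covariance $\sum_\chi\mu(\chi)^2\chi(u-v)$.
We may therefore take
\[
	h_u=\sum_\chi\mu(\chi)\re\bigl(\zeta_\chi\chi(u)\bigr),
\]
where the real and imaginary parts of all the $\zeta_\chi$ are independent standard Gaussian variables.

Let $\Lambda$ be dissociated.
The Riesz product $P(u)=\prod_{\chi\in\Lambda}\bigl(1+\re(\zeta_\chi\chi(u))/|\zeta_\chi|\bigr)$ is non-negative and has average one over $G$.
By independence and rotation invariance of the $\zeta_\chi$,
\[
	\tau\ge\frac1{|G|}\sum_{u\in G}\expec\bigl(h_uP(u)\bigr)
	=\frac12\sum_{\chi\in\Lambda}\mu(\chi)\expec|\zeta_\chi|
	=\sqrt{\pi/8}\,\mu(\Lambda).
\]
Hence $\tau\ge q/2$.

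For the converse, assume $\tau>0$.
Let $u^*$ be a maximizer of $h$ and put $c_\chi=\expec(\zeta_\chi\chi(u^*))$.
Then $c_1=0$, $|c_\chi|\le2$ and $\tau=\sum_\chi\mu(\chi)\re c_\chi$.
The set $\Theta=\{\chi:|c_\chi|\ge\tau/2\}$ therefore omits the trivial character and has $\mu(\Theta)\ge\tau/4$.

Let $v$ be uniform on $G$ and independent of $(\zeta,u^*)$, and put $\zeta'_\chi=\zeta_\chi\chi(u^*-v)$.
Since $u^*-v$ is independent of $\zeta$, the family $\zeta'$ has the same law as $\zeta$.
Moreover, $\expec(\zeta'_\chi\mid v)=c_\chi\bar\chi(v)$.
For $B\subset\Theta$, Jensen's inequality gives
\[
	\expec\exp\Bigl(z\sum_{\chi\in B}\re\chi(v)\Bigr)
	\le\expec\exp\Bigl(z\sum_{\chi\in B}\re(\zeta'_\chi/c_\chi)\Bigr)
	\le\exp\bigl(2z^2|B|/\tau^2\bigr).
\]
Lemma~\ref{lem:extract} with $K=2/\tau^2$ yields $\tau^7\le Cq$.
Since $\tau\le1$, this implies $\log(e/q)\le C\log(e/\tau)$.
The variance bounds follow from Theorem~\ref{thm:hom}.
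\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The two inequalities follow from Propositions~\ref{prop:upper} and~\ref{prop:lower}, as $\beta\le\kappa^2\le\kappa$.
Every Gaussian vector can be written as $m+\rho Z$, with $m\in\R^d$, $\rho\ge0$, and $Z$ centred Gaussian with $\expec|Z|^2=1$.
For any coupling with $\xi$,
\[
	\expec|\xi-m-\rho Z|^2=1-\alpha+|m-\expec\xi|^2+\rho^2-2\rho\expec\ip Z\xi .
\]
The infimum over $m$, $\rho$, the law of $Z$ and the coupling is $1-\alpha-\kappa^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sum}]
The combined field is homogeneous and is represented by the vectors $(\sqrt\lambda\,t_u,\sqrt{1-\lambda}\,t'_u)$.
They need not span the product space, but projecting $Z$ on their span shows that this does not affect \eqref{eq:kappa}.
For each of the three fields, $\nu$ is the image of the uniform law on $[N]$.
With the obvious notation, $\alpha''=\lambda\alpha+(1-\lambda)\alpha'$ and
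\[
	\max\bigl\{\sqrt\lambda\,\kappa,\sqrt{1-\lambda}\,\kappa'\bigr\}\le\kappa''\le\sqrt\lambda\,\kappa+\sqrt{1-\lambda}\,\kappa' .
\]
For the first inequality, take $Z$ supported on one factor, and for the second, split $Z$ into its two components.
By Theorem~\ref{thm:general}, $\var(M'')\to0$ if and only if $\lambda(\alpha+\kappa^2)\to0$ and $(1-\lambda)(\alpha'+\kappa'^2)\to0$.
The quantities $\alpha+\kappa^2$ and $\var(M)$ lie in $[0,1]$ and tend to zero along the same subsequences.
The same holds for $g'$, and the claim follows.
\end{proof}

\section{Discussion}
\label{sec:disc}

The bound \eqref{eq:ms} needs only constant row sums, but Theorem~\ref{thm:hom} fails under that weaker assumption.
Take the $2^n$ variables $n^{-1/2}\ip Xu$ with $u\in\{-1,1\}^n$, together with $\lceil e^{n/2}\rceil$ further independent standard Gaussian variables and their negatives.
All row sums are zero.
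The maxima of the two groups are asymptotic to $\sqrt{2n/\pi}$ and $\sqrt n$, so the second group prevails except with exponentially small probability, and $\var(M)\to0$.
Yet almost all indices belong to the first group, and $\liminf\tau\ge\sqrt{2/\pi}$.
Theorem~\ref{thm:general} still applies, because it weights the indices by the law of the maximizer.

Our criteria decide whether $\var(M)-s^2$ tends to zero.
They do not determine its rate, and so they do not settle in every case whether $\var(M)/s^2$ stays bounded, which is the form of the question in \citet{ms}.
Since a common variable of any variance can be added to a field, a full answer would yield the order of $\var(M)$ for every homogeneous field, including the Sherrington--Kirkpatrick model.
We do not expect the exponential lower bounds to be sharp.
Can they be replaced by powers of $\tau$, $q$ and $\kappa$?

Finally, a stationary sequence observed on $\{1,\ldots,N\}$ is in general not homogeneous, and its maximizer may concentrate near the endpoints.
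Does Theorem~\ref{thm:abelian} have a counterpart in that setting, with dissociated sets replaced by sets of frequencies that satisfy no relation up to an error of order $1/N$?

\end{document}
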